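# Underrelaxation Accelerates the Proximal ADMM with a Substitution Procedure When One Constraint Is Badly Scaled

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient-based alternating direction method of multipliers with a substitution (G-ADMM-S) multiplies a computed step size by a factor $\gamma\in(0,2)$. Its known complexity bound is the same for $\gamma$ and $2-\gamma$. We show that the two halves of this range can differ by an unbounded factor. Multiply one constraint by a large number $s$, adjust the penalty so that the ADMM sweep is unchanged, and fix the tolerance. The number of iterations is then $O(s^2)$, and for every $\gamma\in(1,2)$ a three-block quadratic program attains this order. For every $\gamma\in(0,1)$ and every solvable equality-constrained convex quadratic program, $O(s)$ iterations suffice with probability arbitrarily close to one over the initial multiplier, and this order is exact for small tolerances and generic starts. For general convex problems and independent factors uniform on $(0,1)$, the worst-case expected number of iterations has exact order $s^{5/3}$.

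## 1. Introduction

We study the separable convex program

$$\min\Big\{\sum_{i=1}^m[f_i(x_i)+g_i(x_i)]\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\}.\tag{1}$$

Here $b\in\mathbb R^l$, the sets $\mathcal X_i\subseteq\mathbb R^{n_i}$ are closed and convex, the $f_i$ are closed proper convex functions, and each $g_i$ is convex with an $L_i$-Lipschitz gradient on $\mathbb R^{n_i}$. We assume that the set $\mathcal W^*$ of saddle points of the Lagrangian is nonempty.

For $m\ge3$, the direct extension of ADMM can diverge [2], and a substitution step restores convergence [3]. Chao, Zhao, and Liang [1] proposed the following method of this kind, called G-ADMM-S. Fix symmetric matrices $H\succ0$ and $G_i\succ L_iI$, and write $A=(A_1,\dots,A_m)$. From $w=(x,\lambda)$, one sweep computes $\bar w=(\bar x,\bar\lambda)$ by

$$\begin{aligned}\bar x_i&=\arg\min_{z\in\mathcal X_i}\Big\{f_i(z)+\nabla g_i(x_i)^Tz+\tfrac12\|z-x_i\|_{G_i}^2\\&\qquad\qquad+\tfrac12\Big\|\sum_{j<i}A_j\bar x_j+A_iz+\sum_{j>i}A_jx_j-b-H^{-1}\lambda\Big\|_H^2\Big\},\\ \bar\lambda&=\lambda-H(A\bar x-b).\end{aligned}\tag{2}$$

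The sweep determines a direction $D(w)$ and a number $\varphi(w)$, which are recalled in Section 2. The substitution is

$$w^{k+1}=w^k-\gamma\,\frac{\varphi(w^k)}{\|D(w^k)\|^2}\,D(w^k),\qquad 0<\gamma<2.\tag{3}$$

As in other projection and contraction methods [4], the complexity bound depends on $\gamma$ only through $\gamma(2-\gamma)$. Overrelaxation is customary, and the experiments of [1] use $\gamma=1.8$.

The sweep (2) does not depend on the units of the constraints, provided that $H$ is converted with them. The substitution (3) does, because it uses an unweighted norm on primal and dual variables together. We ask what a change of units costs, and whether the cost depends on $\gamma$. When one constraint is multiplied by $s\to\infty$, we obtain the following iteration counts for a fixed tolerance.

| Relaxation | Problems | Iterations |
|---|---|---|
| constant $\gamma\in(1,2)$ | worst case, attained by a quadratic program | $\Theta(s^2)$ |
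| constant $\gamma\in(0,1)$ | every equality-constrained convex quadratic program, with a start and tolerance satisfying (12) | $\Theta(s)$ in probability over the initial multiplier |
| independent uniform $\gamma_k\in(0,1)$ | worst case over problems (1) | $\Theta(s^{5/3})$ in expectation |

The second line is the main result, and it concerns the unmodified deterministic algorithm. A weighted norm in (3) would of course remove a known scaling. Our point is that underrelaxation reduces the loss to its square root without any information about the scaling, which the usual contraction analysis cannot detect.

The closest earlier work concerns steepest descent. Underrelaxed or randomly relaxed Cauchy steps are known to behave chaotically and to be much faster in experiments [5–7], and this suggested our question. The proofs of square-root acceleration in [8, 9] use a different mechanism: inverse step sizes are drawn independently of the iterate, from an arcsine law fitted to the spectrum. We know of no earlier proof that underrelaxation improves the order of complexity of a substitution or projection and contraction method. Our proof uses Boole-type maps [10], the method of standard pairs [11], and a tangency argument from holomorphic dynamics [12].

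Section 2 collects preliminaries. Section 3 derives the rescaled algorithm and treats overrelaxation. Section 4 proves the main result, Section 5 treats general convex problems, and Section 6 concludes.

## 2. Preliminaries

The letters $c,C$ denote positive constants that are independent of $s$ and may change from line to line. We write $U\asymp V$ if $cV\le U\le CV$.

### 2.1. Variational Characterization of the Sweep

Let $\Delta_i=x_i-\bar x_i$, $\pi_i=\nabla g_i(x_i)-\nabla g_i(\bar x_i)$, and $r=A\bar x-b$. Define

$$D_i=G_i\Delta_i-\pi_i+A_i^TH\sum_{j=2}^iA_j\Delta_j,\qquad D(w)=(D_1,\dots,D_m,r),$$

$$\tilde w=\Big(\bar x,\ \bar\lambda-H\sum_{j\ge2}A_j\Delta_j\Big),\qquad\varphi(w)=(w-\tilde w)^TD(w).$$

At $w=w^k$, $D$ and $\varphi$ are the quantities $D_k$ and $b_k$ of [1]. The optimality conditions of (2) say that $D(w)\in T(\tilde w)$, where

$$T(x,\lambda)=\Big(\big(\partial(f_i+\delta_{\mathcal X_i})(x_i)+\nabla g_i(x_i)-A_i^T\lambda\big)_{i=1}^m,\ Ax-b\Big)$$

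is the monotone KKT operator, with zero set $\mathcal W^*$. Thus $\|D\|$ is a KKT residual.

We single out the last constraint and write

$$w=(y,\mu),\qquad D=(d,\rho),\qquad\text{where }\mu=\lambda_l,\quad\rho=r_l.$$

**Lemma 1.** *There are $c_1,c_2,\Lambda>0$, depending only on $A_i,G_i,H,L_i$, such that:*

(a) *$c_1\|D\|^2\le\varphi\le c_2\|D\|^2$, and $(w-w^*)^TD(w)\ge\varphi(w)$ for all $w^*\in\mathcal W^*$. Moreover, $\|D(w)\|\asymp\|w-\bar w\|$, and $D(w)=0$ exactly on $\mathcal W^*$.*

(b) *$D$ is $\Lambda$-Lipschitz.*

(c) *$\rho(y,\mu)$ is nondecreasing in $\mu$.*

*Proof.* Part (a) is essentially contained in [1]. Expansion gives

$$\varphi=\sum_i\Delta_i^T(G_i\Delta_i-\pi_i)+\frac12\sum_{j\ge2}\|A_j\Delta_j\|_H^2+\frac12\Big\|r+\sum_{j\ge2}A_j\Delta_j\Big\|_H^2+\frac12\|r\|_H^2.\tag{4}$$

Since $\|\pi_i\|\le L_i\|\Delta_i\|$, we have $c\|w-\bar w\|^2\le\varphi\le C\|w-\bar w\|\,\|D\|$ and $\|D\|\le C\|w-\bar w\|$. Monotonicity of $T$ gives $(\tilde w-w^*)^TD\ge0$. These inequalities prove (a).

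Each $\bar x_i$ is a proximal map applied to a Lipschitz function of $w$ and the preceding $\bar x_j$. This proves (b).

For (c), let $w$ and $w'$ differ only in $\mu$. Monotonicity of $T$ gives

$$(\mu-\mu')(\rho-\rho')\ge\big[(w-\tilde w)-(w'-\tilde w')\big]^T(D-D').$$

The right side is (4) evaluated at the differences of $\Delta_i,\pi_i,r$. Because $x=x'$, we have $\|\pi_i-\pi_i'\|\le L_i\|\Delta_i-\Delta_i'\|$, so it is nonnegative. □

### 2.2. Some Notations for Quadratic Programs

We call (1) *quadratic* if all $f_i,g_i$ are convex polynomials of degree at most two, all $\mathcal X_i=\mathbb R^{n_i}$, and the last row of $A$ is nonzero. In this case we move a saddle point to the origin. Then $D$ is linear and $\varphi$ is a quadratic form.

The point $e=(0,1)$ is not a saddle point, because the last row of $A$ is nonzero. Lemma 1(a) therefore gives

$$K:=\rho(e)\ge\varphi(e)>0.$$

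Thus $\rho=K\mu+z^Ty$ for a fixed vector $z$, and we may use $(y,\rho)$ as coordinates. Completing the square gives

$$\gamma K\varphi(y,\rho)=\omega\big[(\rho-p(y))^2+q(y)\big],\qquad\omega=\frac{\gamma\varphi(e)}K\in(0,\gamma].\tag{5}$$

Here $p$ is linear and $q$ is a nonnegative quadratic form. It vanishes exactly when $(y,\mu)\in\mathcal W^*$ for some $\mu$. Taking $\rho=p$ in $\varphi\ge c_1\rho^2$ shows that $|p|\le C\sqrt q$.

## 3. Algorithm and Convergence Analysis

Let $s\ge1$ and $S=\operatorname{diag}(1,\dots,1,s)$. Replace $(A_i,b,H,\lambda)$ by $(SA_i,Sb,S^{-1}HS^{-1},S^{-1}\lambda)$. This leaves $\bar x$, $d$, and $\varphi$ unchanged, and multiplies $\rho$ by $s$. Written in the original units, G-ADMM-S for the rescaled problem is

$$y^{k+1}=y^k-\gamma_k\alpha_kd_k,\qquad\mu_{k+1}=\mu_k-\gamma_k\alpha_ks^2\rho_k,\qquad\alpha_k=\frac{\varphi_k}{\|d_k\|^2+s^2\rho_k^2}.\tag{6}$$

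A subscript $k$ now denotes evaluation at $w^k$. Except in Section 5, $\gamma_k=\gamma$ is constant. We measure the start and the accuracy in the original units, and put

$$N_s=\min\{k:\|D(w^k)\|\le\varepsilon\}.$$

### 3.1. Contractive Property

Let $\|w\|_s^2=\|y\|^2+\mu^2/s^2$ and $R=\|w^0-w^*\|$, where $w^*\in\mathcal W^*$. The unrelaxed step in (6) has $\|\cdot\|_s$-length

$$\sigma_k=\frac{\varphi_k}{(\|d_k\|^2+s^2\rho_k^2)^{1/2}}\ge\frac{c_1\|D_k\|}s.\tag{7}$$

The argument of [1] takes the following form.

**Theorem 1.** *For $\gamma_k\in(0,2)$,*

$$\|w^{k+1}-w^*\|_s^2\le\|w^k-w^*\|_s^2-\gamma_k(2-\gamma_k)\sigma_k^2.\tag{8}$$

*In particular, for constant $\gamma$,*

$$\varepsilon^2N_s\le\sum_k\|D_k\|^2\le\frac{s^2R^2}{\gamma(2-\gamma)c_1^2}.\tag{9}$$

*Proof.* The squared distance decreases by $2\gamma_k\alpha_k(w^k-w^*)^TD_k-\gamma_k^2\sigma_k^2$. Lemma 1(a) and $\alpha_k\varphi_k=\sigma_k^2$ give (8). Summing and using (7) gives (9). □

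### 3.2. Sharpness under Overrelaxation

For a quadratic problem, (6) is the rational map

$$F_s(y,\rho)=\big(y-\gamma\alpha d,\ \rho-\gamma\alpha(s^2K\rho+z^Td)\big),\qquad\alpha=\frac{\varphi}{d^Td+s^2\rho^2}.\tag{10}$$

As $s\to\infty$, it converges locally uniformly on $\{\rho\ne0\}$, also for complex arguments, to $F_\infty(y,\rho)=(y,B_y(\rho))$, where

$$B_y(\rho)=\rho-\frac{\gamma K\varphi}{\rho}=(1-\omega)\rho+2\omega p-\frac{\omega(p^2+q)}\rho.\tag{11}$$

For lower bounds we must exclude starts from which it suffices to adjust $\mu$. We therefore assume

$$0<\varepsilon<\min_\mu\|D(y^0,\mu)\|.\tag{12}$$

This holds for all small $\varepsilon$ unless $y^0$ is already part of a saddle point. It implies $\|y^{N_s}-y^0\|\ge c$.

**Theorem 2.** *Let (1) be quadratic, and let $\gamma_0=\sup_{w\notin\mathcal W^*}\rho^2/(K\varphi)$. If $\gamma_0<\gamma<2$, $\rho_0\ne0$, and (12) holds, then $N_s\asymp s^2$ as $s\to\infty$.*

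*Proof.* Suppose that $|\rho_k|\ge c_0\|D_k\|$. By (10),

$$\|y^{k+1}-y^k\|+|\rho_{k+1}-B_{y^k}(\rho_k)|\le C(c_0)\|D_k\|/s^2.\tag{13}$$

The definition of $\gamma_0$ gives

$$|B_{y^k}(\rho_k)|\ge(\gamma-\gamma_0)K\varphi_k/|\rho_k|\ge(\gamma-\gamma_0)Kc_1\|D_k\|.$$

Since $D$ is linear in $(y,\rho)$, for large $s$ we obtain

$$\|D_{k+1}\|\le C(\|D_k\|+|\rho_{k+1}|)\le C'|\rho_{k+1}|,$$

with $C'$ independent of $c_0$. Choose $c_0=\min\{1/C',|\rho_0|/\|D(w^0)\|\}$. By induction, (13) holds at every iteration. The Cauchy–Schwarz inequality and (9) now give

$$c\le\|y^{N_s}-y^0\|\le Cs^{-2}\sum_{k<N_s}\|D_k\|\le C\sqrt{N_s}/s.$$

The upper bound is (9). □

**Corollary 1.** *Consider*

$$\min\big\{\tfrac12(x_1^2+x_2^2+x_3^2)\ \big|\ tx_1+x_2/t+x_3/t=0\big\},$$

*with $f_i=x_i^2/2$, $g_i=0$, and $G_i=H=1$. For every $\gamma\in(1,2)$, we have $\gamma_0<\gamma$ when $t$ is large. For $\gamma=1.8$, this already holds at $t=1$.*

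*Proof.* A sweep from $e$ gives $K=1-\prod_i2/(2+A_i^2)$. For fixed $\rho$, the expression (4) is smallest when $\Delta_1=0$ and $\Delta_2=\Delta_3=tu$ for some $u$. Hence

$$\varphi\ge\min_u\{(2t^2+3)u^2+2u\rho+\rho^2\}=\frac{2t^2+2}{2t^2+3}\rho^2.$$

Thus $\gamma_0\le(2t^2+3)/((2t^2+2)K)$. This bound tends to $1$ as $t\to\infty$. At $t=1$ it equals $135/76<1.8$. □

## 4. Iteration Complexity under Constant Underrelaxation

**Theorem 3.** *Let (1) be quadratic, with any number of blocks and constraints. Fix $\gamma\in(0,1)$, and fix $y^0$ and $\varepsilon$ satisfying (12). Let $\mu_0$ be uniform on a nondegenerate compact interval. For every $\delta>0$ there is a constant $C$ such that, for all sufficiently large $s$,*

$$\mathbb P\big(s/C\le N_s\le Cs\big)\ge1-\delta.$$

The constant $C$ may depend on all the fixed data. The upper bound also holds for every larger tolerance, since $N_s$ is nonincreasing in $\varepsilon$.

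By (7), an iteration with $|\rho_k|=O(1/s)$ and $\|D_k\|>\varepsilon$ makes progress independent of $s$. We show that such iterations occur with frequency of order $1/s$. The proof has four parts:

1. The limit map (11) is an expanding map of the circle.
2. Each sign change of $\rho_k$ offers a chance of order $1/s$ for such an iteration.
3. The same description holds again shortly after such an iteration.
4. The contraction inequality bounds how many are needed.

### 4.1. The Limit Map

By (5), $a:=1-\omega$ lies in $(0,1)$. Suppose that $q(y)>0$. Then $B_y$ maps each of the half-lines $\rho>0$ and $\rho<0$ increasingly onto $\mathbb R$. Denote the inverse branches by $\beta_+$ and $\beta_-$, and put

$$J_y^+=[0,\beta_+(0)],\qquad J_y^-=[\beta_-(0),0].$$

The interiors of these intervals are the points at which $B_y$ changes the sign of $\rho$. An orbit that never hits $0$ changes sign infinitely often, because $\gamma K\varphi/|\rho|$ is bounded below.

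Introduce the *angle* $\theta$ by $\rho=p+\sqrt q\cot\theta$, and let $\chi=p/\sqrt q$. By the addition formula for the cotangent, $B_y$ becomes

$$\theta\mapsto\theta+\operatorname{arccot}\frac{a\cot\theta+\chi}{\omega}\pmod\pi.$$

Its lift $\hat B_y:\mathbb R\to\mathbb R$ with $\hat B_y(0)=0$ is analytic in $(y,\theta)$. It satisfies $\hat B_y(\theta+\pi)=\hat B_y(\theta)+2\pi$ and

$$\hat B_y'(\theta)=1+\frac{a\omega}{(a\cos\theta+\chi\sin\theta)^2+\omega^2\sin^2\theta}>1.\tag{14}$$

The fixed point $\theta=0$ represents $\rho=\infty$ and has multiplier $1/a$. By Koenigs' linearization theorem [13], the limit

$$\Psi_y(v)=\lim_{n\to\infty}\hat B_y^n(a^nv)$$

exists locally uniformly for small complex $v$, is holomorphic in $(y,v)$, and has $\Psi_y'(0)=1$. The relation $\Psi_y(v/a)=\hat B_y(\Psi_y(v))$ extends it to an increasing analytic bijection of $\mathbb R$.

**A compact range for $y$.** In this section, $R$ is the largest norm of an allowed starting point. By (8), $\|y^k\|\le R$. Since $|p|\le C\sqrt q$, we have $\|D(y,\rho)\|\le C\sqrt{q(y)}$ for $\rho\in J_y^\pm$. Choose $q_0>0$ so that this bound is at most $\varepsilon/2$ when $q\le q_0$, and set

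$$\mathcal Y_0=\{y:\|y\|\le R,\ q(y)\ge q_0\}.$$

By (12), $y^0\in\mathcal Y_0$. For $y\in\mathcal Y_0$, let $\varphi^\circ>0$ and $d^\circ\neq0$ be the values of $\varphi$ and $d$ at $\rho=0$. Define

$$y'(\xi)=y-\frac{\gamma\varphi^\circ d^\circ}{\|d^\circ\|^2+\xi^2},\qquad0\le\xi\le\infty.\tag{15}$$

Every saddle point satisfies $(y-y^*)^Td^\circ\ge\varphi^\circ$, whereas $(y-y'(\xi))^Td^\circ\le\gamma\varphi^\circ<\varphi^\circ$. Hence $q(y'(\xi))>0$. Fix a compact set $\mathcal Y\subset\{q>0\}$ whose interior contains all the points (15), and therefore $\mathcal Y_0$.

**Complex neighborhoods.** By (14) and compactness, there are $r_0>0$ and $\nu<1$ with the following property. For $y$ in a complex neighborhood of $\mathcal Y$, the map $\hat B_y^{-1}$ is an injective $\nu$-contraction of the strip $|\operatorname{Im}\theta|<r_0$ into itself, holomorphic in $(y,\theta)$.

For $y\in\mathcal Y$, let $\Omega_y^\pm(t)$ be the set of complex $\rho$ whose angle is within distance $t$ of the angles of $J_y^\pm$. We take $r_0$ so small that, for $t\le r_0$, these angles stay in a compact subset of $0<\operatorname{Re}\theta<\pi$. The domains $\Omega_y^\pm(t)$ are then bounded and simply connected. Fix $r_1,r_2$ with $\nu r_2<r_1<r_2<r_0$.

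The maps

$$P_n=\beta_+\circ\beta_-^n:\ \Omega_y^-(r_2)\to\Omega_y^+(\nu r_2),\qquad n\ge0,$$

are univalent, and the intervals $P_n(J_y^-)$ tile $J_y^+\setminus\{0\}$. The branch $\beta_-$ has an attracting fixed point at $\infty$ with multiplier $a$, and $\beta_+$ sends this point to $0$. Therefore, uniformly on $\Omega_y^-(r_2)$ and in $y\in\mathcal Y$,

$$|P_n|\asymp|P_n'|\asymp a^n,\qquad|\beta_-^j|\asymp a^{-j}\quad(j\ge1).\tag{16}$$

Here and below, the two signs may be interchanged.

**Comparison with $F_s$.** For bounded complex $y$ and large $s$, formula (10) gives

$$F_s(y,\rho)-F_\infty(y,\rho)=\begin{cases}\big(O(|s\rho|^{-2}),\ O(|s\rho|^{-2}|\rho|^{-1})\big),&|\rho|\le C,\ |s\rho|\text{ large},\\[2pt] O(|\rho|/s^2),&|\rho|\ge c.\end{cases}\tag{17}$$

**Lemma 2.** *Let $y_*$ lie in a bounded complex set. Let $\rho_1^*,\dots,\rho_{n+1}^*$ be an orbit of $B_{y_*}$ with $|\rho_j^*|\asymp a^{j-n}$ for $1\le j\le n$. Suppose that an orbit of $F_s$ satisfies*

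$$\|y^1-y_*\|\le\zeta,\qquad|\rho_1-\rho_1^*|\le\zeta a^{-n},\qquad a^{-n}s^{-2}\le\zeta,$$

*where $\zeta$ is sufficiently small. Then $\|y^j-y^1\|\le Ca^{-n}s^{-2}$ for $j\le n+1$, and $|\rho_{n+1}-\rho_{n+1}^*|\le C\zeta$.*

*Proof.* Put $E_j=a^{n-j}|\rho_j-\rho_j^*|$. As long as $|\rho_j-\rho_j^*|\le|\rho_j^*|/2$, summing the second case of (17) gives the bound on $y^j$. Together with (11), it also gives

$$E_{j+1}\le(1+Ca^{2(n-j)})E_j+C\zeta a^{n-j}.$$

The geometric series converge, so $E_j\le C\zeta$ with $C$ independent of $n$. For small $\zeta$ this preserves the provisional inequality, and induction completes the proof. □

### 4.2. Standard Intervals

Fix a small $\eta>0$ and then a large $M$, as required in the proof of Lemma 3. Consider an analytic one-parameter family of starting points. Regard its iterates $(y^k,\rho_k)$ under $F_s$ as functions of the complexified parameter.

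A real parameter interval $I$ is *standard at time $k$*, with base $y_*\in\mathcal Y$ and sign $+$, if there is a univalent map $\tau$ on $\Omega=\Omega_{y_*}^+(r_1)$, real on the real axis, such that:

* $\rho_k(\tau(v))=v$ on $\Omega$;
* $Y=y^k\circ\tau$ is holomorphic, $Y(0)=y_*$, and $\operatorname{diam}Y(\Omega)\le\eta$;
* $I=\tau([0,\hat v])$, where $\hat v$ is the zero of $\rho_{k+1}\circ\tau$ near $\beta_+(0)$.

Near $\beta_+(0)$ we have $\rho_{k+1}\circ\tau=B_{y_*}+O(\eta+s^{-2})$, so $\hat v$ exists and is unique and real. The sign $-$ is defined symmetrically.

Let $n_s$ be the largest integer $n$ with $sa^n\ge M$.

**Lemma 3.** *For large $s$, an interval $I$ that is standard at time $k$ with base in $\mathcal Y_0$ splits into intervals $I_0,\dots,I_{n_s},I_\dagger$ with the following properties.*

(a) *$I_n$ is standard at time $k+n+1$, and $|I_n|\asymp a^n|I|$. On $I_n$, we have $\|y^j-y^k\|\le C(sa^n)^{-2}$ for $k\le j\le k+n+1$.*

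(b) *$I_\dagger$ is the image under $\tau$ of the segment from $0$ to a point $v_\dagger$ with $|v_\dagger|\asymp M/s$, and $|I_\dagger|\asymp(M/s)|I|$.*

*Proof.* Take the sign $+$. The constants in this proof do not depend on $\eta$ or $M$, and we require $M^{-2}\le\eta$. Form $P_n$ at $y_*$. For $n\le n_s+1$ and $v\in\Omega_{y_*}^-(r_2)$, follow the orbit with parameter $\tau(P_n(v))$ from time $k$. Apply the first case of (17) to its first step. By (16), Lemma 2 applies to the next $n$ steps, with $\zeta=C\eta$. We obtain the asserted bound on $y^j-y^k$, and

$$\Phi_n(v):=\rho_{k+n+1}(\tau(P_n(v)))=v+O(\eta).$$

For small $\eta$, Rouché's theorem gives a univalent inverse of $\Phi_n$ on $\Omega_{y_*}^-((r_1+r_2)/2)$. Put

$$\tau_n=\tau\circ P_n\circ\Phi_n^{-1},\qquad y_{**}=y^{k+n+1}(\tau_n(0)).$$

Since $y_{**}=y_*+O(\eta)$, we have $y_{**}\in\mathcal Y$, and $\tau_n$ is defined on $\Omega_{y_{**}}^-(r_1)$.

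Apply Harnack's inequality to the real linear functionals of $Y$, each shifted by its infimum. This gives $\operatorname{diam}Y(\Omega_{y_*}^+(\nu r_2))\le\nu_1\eta$ for a fixed $\nu_1<1$. The range of $y^{k+n+1}\circ\tau_n$ thus has diameter at most $\nu_1\eta+CM^{-2}$, which is at most $\eta$ for large $M$. Hence $\tau_n$ defines a standard interval $I_n$ of sign $-$.

One endpoint of $I_n$ is $\tau_n(0)$. The other is a zero of $\rho_{k+n+2}$ of the form

$$\tau\big(P_n(\beta_-(0)+O(\eta))\big)=\tau\big(P_{n+1}(O(\eta))\big).$$

By uniqueness of the zero of $\Phi_{n+1}$, this endpoint is $\tau_{n+1}(0)$. Likewise $\tau_0(0)=\tau(\hat v)$. So the $I_n$ are consecutive, and they leave uncovered only $\tau([0,v_\dagger])$, with $v_\dagger\asymp a^{n_s}\asymp M/s$.

By Koebe's distortion theorem, the ratio of any two values of $|\tau'|$ on $[0,\hat v]$ is uniformly bounded. The length estimates now follow from (16). □

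### 4.3. Recovery after a Long Step

On $I_\dagger$, the variable $y$ moves by an amount independent of $s$, and $F_s$ has a fold. The next two lemmas show that most parameters nevertheless return to standard intervals.

**Lemma 4.** *Let $y(\xi)\in\operatorname{int}\mathcal Y$ and $\theta(\xi)\in\mathbb R$ be analytic on an open interval $X$, with $\theta$ unbounded. Let $\Gamma(\xi)$ be the point with first component $y(\xi)$ and angle $\theta(\xi)$. Let $X'\subset X$ be a compact interval on which $\theta\notin\pi\mathbb Z$. Suppose that holomorphic curves $\Gamma_s$, real on the real axis, converge to $\Gamma$ uniformly on a complex neighborhood of $X'$ as $s\to\infty$.*

*Then, for every $\delta>0$ and all large $s$, all but a fraction $\delta$ of $X'$ is covered by disjoint subintervals that are standard for $\Gamma_s$ at times bounded independently of $s$. On them, $y$ moves by $o(1)$ up to these times.*

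*Proof.* We first study the iterates of $\Gamma$ under $F_\infty$. For $\xi_0\in X$, put

$$\theta_j=\hat B_{y(\xi_0)}^j(\theta(\xi_0)),\qquad h(\xi)=\lim_{j\to\infty}\hat B_{y(\xi)}^{-j}(\theta_j).$$

The function $\hat B_y^{-1}(\theta)-\theta/2$ is bounded, so consecutive terms of this sequence differ by $O(\nu^j)$. Thus $h$ is holomorphic on a complex neighborhood of $X$ that does not depend on $\xi_0$, and $|h-\theta(\xi_0)|\le C$ there. The function $f=\theta-h$ vanishes at $\xi_0$. It is not identically zero, because $\theta$ is unbounded.

Call $\xi_0$ *exceptional* if $f'(\xi_0)=0$. We claim that exceptional points do not accumulate in $X$ (compare [12]). Suppose that exceptional points $\xi_i\ne\xi_0$ converge to $\xi_0$. Let $h_i$ be their functions, and put $e_i=h_i-h$. For large $i$,

$$e_i(\xi_i)=f(\xi_i)\ne0,\qquad e_i'(\xi_i)=f'(\xi_i).$$

By injectivity of $\hat B_y^{-j}$ and Hurwitz's theorem, $e_i$ has no zeros on a fixed disc about $\xi_0$. Also $|e_i|<C$ there. The gradient estimate for the positive harmonic function $\log(C/|e_i|)$ gives

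$$\frac{|f'(\xi_i)|}{|f(\xi_i)|}\le C'\log\frac C{|f(\xi_i)|}.$$

The left side has order $|\xi_i-\xi_0|^{-1}$, while the right side has order $\log|\xi_i-\xi_0|^{-1}$. This contradiction proves the claim.

The parameters whose orbit meets $0$ or $\infty$ are countable. Indeed, they satisfy $\hat B_{y(\xi)}^j(\theta(\xi))\in\pi\mathbb Z$ for some $j$, and these analytic functions are nonconstant.

Let $\xi_0$ be neither exceptional nor one of these parameters. Uniformly for $|\operatorname{Re}v|<2\pi$ and $|\operatorname{Im}v|<r_0$, we have $\hat B_{y(\xi)}^{-j}(\theta_j+v)\to h(\xi)$. Since $f$ has a simple zero at $\xi_0$, Rouché's theorem shows that, for large $j$, the equation

$$\theta(\xi)=\hat B_{y(\xi)}^{-j}(\theta_j+v)$$

has a unique solution $\xi=t_j(v)$ near $\xi_0$. This solution is holomorphic in $v$ and tends to $\xi_0$ uniformly. At $t_j(v)$, the $j$th iterate has angle $\theta_j+v$ and first component $y(\xi_0)+o(1)$.

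Take $j$ to be one of the infinitely many times at which the orbit of $\xi_0$ is about to change sign. By Rouché's theorem again, $\rho_j$ has a univalent inverse on $\Omega_{y(\xi_0)}^\pm(r_2)$, along which $y$ has oscillation $o(1)$. Hence $\xi_0$ lies in arbitrarily short intervals that are standard for $F_\infty$, with a strict margin in both the domain and the diameter bound. By Vitali's covering theorem, finitely many disjoint intervals of this kind in the interior of $X'$ cover all but a fraction $\delta/2$ of $X'$.

On the corresponding complex domains, no earlier iterate has $\rho=0$ or $\rho=\infty$. Otherwise $\rho_j$ would be $\infty$, whereas $\Omega^\pm$ is bounded. The finitely many relevant iterates of $\Gamma_s$ under $F_s$ therefore converge locally uniformly to those of $\Gamma$ under $F_\infty$. By Rouché's theorem, the standard intervals persist for large $s$, and their endpoints converge. □

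**Lemma 5.** *Fix $\delta>0$. For all large $s$, every interval $I_\dagger$ in Lemma 3 is covered, up to a fraction $\delta$, by disjoint subintervals that are standard at times in $(k,k+\sqrt s\,]$.*

*Proof.* Suppose that the assertion fails along a sequence $s\to\infty$. Passing to a subsequence, assume that the sign is $+$, that $y_*\to y\in\mathcal Y_0$, and that $sv_\dagger\to\xi_\dagger>0$. Parametrize $I_\dagger$ by $\xi\mapsto\tau(\xi/s)$, which has bounded distortion. Choose a compact interval $X'\subset(0,\xi_\dagger)$ of nearly full length.

By (10), uniformly on a complex neighborhood of $X'$,

$$y^{k+1}\to y'(\xi),\qquad\frac{\rho_{k+1}}s\to u(\xi):=-\frac{\gamma K\varphi^\circ\xi}{\|d^\circ\|^2+\xi^2}.$$

Choose integers $n=O(\log s)$ and a further subsequence such that $sa^n\to Z$, where $Z$ is a large constant. By (11), the orbit of $su(\xi)$ under $B_{y'(\xi)}$ then satisfies the hypothesis of Lemma 2. The angle of $su(\xi)$ is

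$$a^n\big(1+o(1)\big)\sqrt{q(y'(\xi))}\big/\big(Zu(\xi)\big).$$

Lemma 2, applied with $\zeta\to0$, shows that the iterate at time $k+n+1$ converges to the point with first component $y'(\xi)$ and angle

$$\theta(\xi)=\Psi_{y'(\xi)}\Big(\frac{\sqrt{q(y'(\xi))}}{Zu(\xi)}\Big).$$

This angle is small and nonzero on $X'$, and the formula is analytic on all of $(0,\infty)$. As $\xi\to\infty$, we have $y'(\xi)\to y$ and $u(\xi)\to0^-$, so $\theta(\xi)\to-\infty$. Lemma 4 therefore supplies the required intervals at times $k+O(\log s)$, a contradiction. □

### 4.4. Complexity Result

*Proof of Theorem 3.* Parametrize the line of starting points by its angle. Lemma 4, with $y(\xi)=y^0$ and $\theta(\xi)=\xi$, shows that with probability at least $1-\delta/4$ the start belongs to a standard interval at a bounded time. Up to that time, $y$ moves by $o(1)$.

Every base is the first component of an actual iterate, so its norm is at most $R$. If a base lies outside $\mathcal Y_0$, then $q(y_*)<q_0$. For small $\eta$ this gives $\|D_k\|\le\varepsilon$ throughout the interval, and the tolerance has been reached.

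Otherwise we apply Lemma 3, and call this a *round*. Conditionally on the current interval, $\mu_0$ is uniform on it. With probability $\asymp a^n$, the round lasts $n+1$ iterations and ends in $I_n$. With probability $\asymp1/s$, the parameter lies in $I_\dagger$. We then call the round *deep* and continue by Lemma 5.

A deep round starting at time $k<N_s$ has $|\rho_k|\le C/s$ and $\|D_k\|>\varepsilon$. Hence

$$\sigma_k\ge\frac{c_1\|D_k\|^2}{(\|D_k\|^2+C^2)^{1/2}}\ge c.$$

By (8), there is an integer $V$, independent of $s$, such that the tolerance is reached no later than the start of the $V$th deep round. Use Lemma 5 with fraction $\delta/(4V)$, and stop following a parameter if it falls in an uncovered set. This loses probability at most $\delta/4$.

The expected number of rounds followed is $O(Vs)$. Ordinary rounds have bounded conditional mean duration, and deep rounds contribute at most $V\sqrt s$ iterations. The expected total duration is therefore $O(s)$. By Markov's inequality, it exceeds $Cs$ with probability at most $\delta/4$ when $C$ is large.

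For the lower bound, the probability of a deep round among the first $s/C$ rounds is $O(1/C)$. By Lemma 3(a), the expected maximal displacement of $y$ in an ordinary round is

$$O\Big(\sum_{n\le n_s}a^n(sa^n)^{-2}\Big)=O(1/s).$$

The first $s/C$ ordinary rounds thus move $y$ by $O(1/C)$ in expectation. By (12), reaching the tolerance requires a fixed positive displacement. Every round takes at least one iteration, so Markov's inequality excludes $N_s<s/C$ outside a further event of probability $\delta/4$ when $C$ is large. □

## 5. Iteration Complexity for General Convex Problems

For nonsmooth problems, $\rho$ can be constant over long intervals of $\mu$, and the argument of Section 4 does not apply. Random underrelaxation still gives a polynomial gain. In this section the $\gamma_k$ are independent and uniform on $(0,1)$.

### 5.1. Upper Bound

**Theorem 4.** *For every problem (1), every $w^0$, every $\varepsilon>0$, and every $s\ge1$,*

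$$\mathbb EN_s\le C\big(s^{5/3}\kappa^2+s^{7/6}\kappa^3\big),\qquad\kappa=1+R/\varepsilon,$$

*where $C$ depends only on $A_i,G_i,H,L_i$.*

*Proof.* Measure $w$ and $D$ in units of $\varepsilon$. This preserves Lemma 1, and now $\|D_k\|>1$ for $k<N_s$. All sums below are over such $k$. Since $\gamma_k$ is independent of the past, (8) gives

$$\mathbb E\sum\sigma_k^2\le C\kappa^2.\tag{18}$$

Also $\|y^{k+1}-y^k\|\le\alpha_k\|D_k\|^2\le\sigma_k^2/c_1$. Thus the path of $y$ has expected length at most $C\kappa^2$.

Call an index $k$ *short* if $|\rho_k|\ge s^{-1/6}\|D_k\|$. Every other index has $\sigma_k^2\ge c_1^2/(2s^{5/3})$, so the expected number of other indices is at most $Cs^{5/3}\kappa^2$. A short index satisfies

$$|\rho_k|>s^{-1/6},\qquad|\mu_{k+1}-\mu_k|\ge\frac{\gamma_k\varphi_k}{2|\rho_k|}\ge\frac{c_1\gamma_k}2.\tag{19}$$

Let $\mathcal C$ be the set of $k<N_s$ for which $\rho$ vanishes somewhere on the unrelaxed step from $w^k$. This segment is determined before $\gamma_k$ is drawn, and its Euclidean length is at most $s\sigma_k$. For $k\in\mathcal C$, Lemma 1(b) and (7) show that $|\rho_{k+1}|\le1/s$ with conditional probability at least

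$$\min\{1,(\Lambda s^2\sigma_k)^{-1}\}\ge c/(s^2\sigma_k).$$

On that event, either $k+1=N_s$ or $\sigma_{k+1}^2\ge c_1^2/2$. By (18), it follows that $\mathbb E\sum_{\mathcal C}\sigma_k^{-1}\le Cs^2\kappa^2$. The inequality $\sigma\le s^{2/3}\sigma^2+s^{-4/3}\sigma^{-1}$ now yields

$$\mathbb E\sum_{\mathcal C}s\sigma_k\le Cs^{5/3}\kappa^2.\tag{20}$$

Split the indices into maximal *runs* on which $\rho_k$ has constant sign. In each run, $\mu_k$ is monotone. Each run except the first is immediately preceded by an index $j\in\mathcal C$. Call such a run *calm* if $\|y^k-y^j\|\le s^{-1/6}/\Lambda$ throughout it.

Consider a calm run on which $\rho_k>0$, so that $\rho_j\le0$. If $\mu_k\le\mu_j$, then Lemma 1(b) and (c) give

$$\rho_k\le\rho(y^k,\mu_j)\le\rho_j+s^{-1/6}\le s^{-1/6}.$$

Every short index of the run therefore has $\mu_j<\mu_k\le\mu_{j+1}\le\mu_j+s\sigma_j$. By (19) and (7), the sum of $\gamma_k$ over these indices is at most $1+2s\sigma_j/c_1\le3s\sigma_j/c_1$. Negative runs are symmetric, and runs with $\rho_k=0$ contain no short index.

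By the bound on the path of $y$, the expected number of runs that are not calm, including the first, is at most $Cs^{1/6}\kappa^2$. By (8), $\mu$ moves by at most $2s\kappa$ in any run. So each of them contributes at most $Cs\kappa$ to the sum of $\gamma_k$ over short indices. Together with (20), this gives

$$\mathbb E\sum_{\text{short}}\gamma_k\le C\big(s^{5/3}\kappa^2+s^{7/6}\kappa^3\big).$$

The left side is half the expected number of short indices. □

### 5.2. Lower Bound

**Theorem 5.** *Consider $\min\{f_1(x_1)+|x_2|\mid x_1=0\}$ with scalar variables, $g_i=0$, $G_i=H=1$, $w^0=(0,2,1)$, and $\varepsilon=1/2$. There is $c>0$ such that, for every large $s$, some closed proper convex $f_1$ has $0\in\mathcal W^*$ and*

$$\mathbb P(N_s\ge cs^{5/3})\ge1/2.$$

The function $f_1$ depends on $s$, but $R$, $\varepsilon$, and the constant in Theorem 4 do not. Uncoupled blocks started at their minimizers may be added to obtain any $m\ge3$.

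*Proof.* Let $Q=s^{1/3}$, and let $\psi$ be the odd function given by

$$\psi(u)=\begin{cases}\min\{u/2,\ 1/Q\},&0\le u\le Q/4,\\ \min\{1,\ 1/Q+(u-Q/4)/2\},&u\ge Q/4.\end{cases}$$

Every nondecreasing nonexpansive function on $\mathbb R$ is a proximal map. We can therefore choose $f_1$ with $\operatorname{prox}_{f_1/2}(u/2)=\psi(u)$. Then $0\in\mathcal W^*$, and $\rho=\bar x_1=\psi(u)$ with $u=x_1+\mu$.

Stop the process when $x_2<1$ or $|u|<20/s$. Before this time,

$$D=(x_1-\rho,\,1,\,\rho),\qquad\varphi=\|D\|^2\ge1,\qquad\alpha\le1.$$

In particular, the tolerance has not been reached. The update of $x_1$ is a convex combination of $x_1$ and $\rho$, so $|x_1|\le1$ and $\varphi\le6$. At each step, $x_2$ decreases by $\gamma_k\alpha_k$, and $u$ decreases by $\gamma_kV_k$, where $V=\alpha((s^2-1)\rho+x_1)$. For large $s$, the number $V$ has the sign of $u$, and

$$\alpha\le6/(s\rho)^2,\qquad0.9/|\rho|\le|V|\le7/|\rho|.\tag{21}$$

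Call an index *inner* if $|u|\le Q/4+2$, and *outer* otherwise. Outer indices have $|\rho|=1$. From (21) we obtain three facts:

* If $Q/4<|u|\le Q/4+2$, then with probability at least $1/30$ the step moves $u$ toward zero by an amount in $[0.8,Q/4]$.
* If $|u|\le Q/4$, then $\gamma_k\ge0.9$ gives $|u_{k+1}|\ge Q/2$.
* Once $|u|\ge Q/2$, no inner index occurs for at least $Q/30$ steps.

So, with probability bounded below, an inner index is followed within four steps by the stopping time or by the start of a long outer stretch. There are at most $C(1+n/Q)$ such stretches up to time $n+4$. The expected number of inner indices before both time $n$ and the stopping time is therefore at most $C(1+n/Q)$.

After an inner index, the conditional density of $u_{k+1}$ on $[-1,1]$ is at most $C/Q$. Indeed, either $|u_k|\le Q/4$ and $|V_k|\ge0.9Q$, or reaching $[-1,1]$ requires $|V_k|\ge Q/4-1$. After an outer index this density is zero. Each inner index thus causes $|u_{k+1}|<20/s$ with probability at most $C/(sQ)=Cs^{-4/3}$. The expected contribution of $\alpha_{k+1}$ from the range $20/s\le|u_{k+1}|\le2/Q$ is at most

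$$\frac CQ\int_{20/s}^\infty\frac{du}{s^2u^2}\le Cs^{-4/3}.$$

Inner indices with $|u|>2/Q$, including the initial one, have $\alpha\le6Q^2/s^2=6s^{-4/3}$. Outer indices have $\alpha\le6s^{-2}$.

Stopping through $x_2<1$ requires $\sum\alpha_k>1$. By Markov's inequality, the probability of stopping by time $n$ is at most

$$C(1+n/Q)s^{-4/3}+6ns^{-2}.$$

For $n=\lceil cs^{5/3}\rceil$, with $c$ small and $s$ large, this is at most $1/2$. □

## 6. Conclusion

When one constraint is rescaled by $s$, the relaxation factor of G-ADMM-S determines the order of the iteration count. Every constant factor above one can cost order $s^2$. On quadratic programs, every constant factor below one costs order $s$ in probability. On general convex problems, uniform random underrelaxation costs order $s^{5/3}$ in the worst case. We have not treated the value $\gamma=1$, several constraints rescaled at once, or the exact order for constant underrelaxation on nonquadratic problems.
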